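# The Number of Impurity Evaluations Needed in General Multisplitting of Numerical Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming finds an optimal partition of $B$ blocks of examples into at most $k$ intervals by evaluating the impurity of every interval. We ask how many of these evaluations can be avoided by a *general* algorithm, one that calls the impurity function as a subroutine and is correct for every concave function. With three or more classes and $3\le k<B$, the deterministic worst case is exactly $\binom{B+1}{2}-\binom k2$ evaluations. For $3\le k\le B/2$ a quadratic bound also holds for randomized algorithms, even when the function supplied is the entropy or the Gini index. Two classes behave differently: $O(kB\log^2B)$ evaluations always suffice, and for $7\le k\le B/2$ these same functions force $\Omega(kB)$. Those lower bounds use large blocks. With a specially constructed function and a large arity, we also obtain a lower bound of $\Omega(n^2/\log^6n)$ on two-class samples of $n$ examples. None of the results depends on a complexity hypothesis.

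**Keywords:** numerical attributes, optimal partitions, evaluation functions, lower bounds, query complexity

## 1. Introduction

A learner that tests a numerical attribute has to divide its value range into intervals. Candidate partitions are usually ranked by adding up an impurity score over their intervals. Many scores are in use, so it is convenient to have one search procedure that takes the score as a parameter.

Fulton, Kasif, and Salzberg (1995) gave such a procedure, based on dynamic programming. Elomaa and Rousu (1999a) showed that for well-behaved functions it can be confined to the boundary points of Fayyad and Irani (1992). If these points divide the sample into $B$ blocks, the procedure needs at most one evaluation for each of the $\binom{B+1}{2}$ intervals. Elomaa and Rousu describe their method as examining the minimum number of boundary point combinations, but they give no lower bound. They close by asking which functions, other than Training Set Error, can be optimized in linear time.

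Later work reduced the search by merging blocks and by pruning candidates with the help of concavity (Elomaa & Rousu, 1999b, 2004). Related methods are used in change point detection (Killick, Fearnhead, & Eckley, 2012; Tatti, 2013; Rigaill, 2015). Their worst-case guarantees remain quadratic. Elomaa and Rousu (2001) took up the inherent complexity of the problem and showed that Average Class Entropy lacks the monotonicity on which fast matrix searching depends. That excludes one technique, and it leaves open whether the generic algorithm can be improved. We know of no earlier superlinear lower bound on the number of evaluations.

This paper bounds the number of evaluations made by any algorithm that is correct for all concave impurity functions and learns about the function only by evaluating it. Our contributions are the following.

- With at least three classes and $3\le k<B$, exactly $\binom{B+1}{2}-\binom k2$ evaluations are necessary and sufficient for deterministic algorithms. In the worst case, the only intervals that can be skipped are those too long to occur in a $k$-way partition.
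- Quadratic cost is not confined to contrived functions. With at least three classes, the entropy and the Gini index each force $(B-k)^2/6-k$ expected evaluations on a suitable sample, for $3\le k<B$. So does every concave function with a negative definite Hessian on some open set.
- With two classes the arity takes over the role of one factor $B$. For the same functions and $7\le k\le B/2$, we prove a lower bound of $\Omega(kB)$. A general algorithm needs only $O(kB\log^2B)$ evaluations. For fixed $k\ge3$, therefore, quadratic behavior begins at exactly three classes.
- The preceding lower bounds place no limit on the number of examples in a block. For a specially constructed function and a large arity, we show that two-class samples of $n$ examples can require $\Omega(n^2/\log^6n)$ evaluations.

Section 2 defines the model. Section 3 determines the deterministic worst case. Section 4 treats the entropy, the Gini index, and their relatives, and Section 5 gives the bound in terms of the sample size. Sections 6 and 7 discuss the scope of the results and the questions that remain. The two-class algorithm is given in Appendix A.

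## 2. Problem setting

### 2.1. Samples and impurity functions

There are $m$ classes. The *histogram* of a set of examples is its vector $x$ of class frequencies, and $|x|$ denotes the sum of the entries. Its *class distribution* $x/|x|$ belongs to the probability simplex $\Delta\subset\mathbb R^m$.

The examples with a given attribute value form a *bin*. *Blocks* are obtained by merging adjacent bins whose examples all have one and the same class. A sample is presented as the sequence $x_1,\dots,x_B$ of its block histograms. In all our constructions every bin contains at least two classes, so bins and blocks coincide. An *interval* $I$ is a nonempty run of consecutive blocks. Its histogram is $x(I)$ and its class distribution is $p_I$.

**Definition 1.** An *impurity function* is a continuous concave function $\varphi:\Delta\to\mathbb R$. The *cost* of a partition $\pi$ of the sample into intervals is
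$$\sum_{I\in\pi}|x(I)|\,\varphi(p_I).$$
A partition is *optimal* if it has the least cost among those with at most $k$ intervals.

These costs are cumulative and well-behaved in the terminology of Elomaa and Rousu (1999a). Hence our lower bounds also apply to algorithms designed for that larger class. Minimizing the cost for the entropy is the same as maximizing Information Gain.

### 2.2. General algorithms

**Definition 2.** A *general algorithm* receives the block histograms and $k$, and returns a partition with at most $k$ intervals. It may ask adaptively for the value of $\varphi$ at any points of $\Delta$. Each request is one *evaluation*, and all other computation is free. For every input and every impurity function, the returned partition must be optimal with probability at least $2/3$.

A deterministic general algorithm is thus always correct. Evaluations need not correspond to intervals, so an algorithm is free to use one value of $\varphi$ to bound the costs of many intervals.

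Our randomized lower bounds rest on a version of the block sensitivity argument (Nisan, 1991).

**Lemma 1.** *Fix a sample, an arity bound $k$, and an impurity function $\varphi$. Let $C_1,\dots,C_N\subseteq\Delta$ be pairwise disjoint. Suppose that for each $l$ there is an impurity function $\varphi_l$ that equals $\varphi$ outside $C_l$ and has a strictly smaller optimal cost than $\varphi$. Then every general algorithm makes at least $2N/3-k$ evaluations in expectation when run with $\varphi$.*

**Proof:** Every optimal partition for $\varphi_l$ has an interval with its distribution in $C_l$, since otherwise it would have the same cost under $\varphi$. Say that a run with $\varphi$ *meets* $C_l$ if it evaluates a point of $C_l$ or returns such an interval. If it does not meet $C_l$, then the run with $\varphi_l$ and the same random choices is identical, and its answer is wrong. Therefore each $C_l$ is met with probability at least $2/3$. A run with $Q$ evaluations meets at most $Q+k$ of the sets. □

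## 3. The exact worst case for three or more classes

Three classes are enough to give all intervals the same cost while leaving each cost free to move independently of the others.

**Theorem 1.** *Let $m\ge3$ and $3\le k<B$. The least worst-case number of evaluations of a deterministic general algorithm on samples of $B$ blocks is*
$$\binom{B+1}{2}-\binom k2 .$$

**Proof:** By concavity, splitting an interval never increases the cost. Thus some optimal partition has exactly $k$ intervals, each with at most $B-k+1$ blocks. Call intervals of such length *admissible*. It suffices to evaluate them, and their number is $k+(k+1)+\dots+B$, which is the stated quantity.

For the lower bound, let $x_b=(1,b,b^2,0,\dots,0)$ for $b=1,\dots,B$. If $I$ consists of blocks $i,\dots,j$, then
$$(b-i+\tfrac12)(j+\tfrac12-b)$$
is a linear function of $x_b$ that is positive on the blocks of $I$ and negative on the others. After scaling, we obtain a linear function $\ell_I$ on $\mathbb R^m$ with
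$$\ell_I(x(I))=1,\qquad \ell_I(x(J))<1\quad\text{for every interval }J\ne I.$$
The distributions $p_I$ are distinct, because $x(J)=t\,x(I)$ with $J\ne I$ would give both $t<1$ and $1/t<1$. Define
$$\varphi(p)=\min_I\bigl\{-\ell_I(p)-c\|p-p_I\|^2\bigr\},$$
where $\|\cdot\|$ is the Euclidean norm. For small enough $c>0$, the minimum at each $p_J$ is attained by $I=J$. Every interval then costs $-1$, and the optimal partitions are exactly those with $k$ intervals. Moreover, $\varphi(p)+c\|p\|^2$ is a minimum of affine functions and hence concave.

Suppose that the algorithm halts on $\varphi$ without evaluating $p_I$ for some admissible $I$. Choose a smooth function $\beta$ with $\beta(p_I)=1$ that vanishes at all evaluated points and at all other $p_J$. For small $\varepsilon>0$, both functions $-c\|p\|^2\pm\varepsilon\beta(p)$ are concave on $\Delta$. Hence $\varphi\pm\varepsilon\beta$ are impurity functions, and the algorithm returns the same partition for them as for $\varphi$.

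Some $k$-way partition contains $I$, because $I$ is admissible and $k\ge3$. If the returned partition avoids $I$, it is therefore not optimal for $\varphi-\varepsilon\beta$.

Some $k$-way partition also avoids $I$. If $I$ has several blocks we cut inside it, and otherwise we join it to a neighbor, which $k<B$ permits. If the returned partition contains $I$, it is therefore not optimal for $\varphi+\varepsilon\beta$. Either case is a contradiction. □

## 4. Lower bounds for important evaluation functions

The function in Theorem 1 was built to fit the sample. One might still hope for a general algorithm that is fast whenever it is given one of the usual functions. We now exclude this possibility.

**Definition 3.** An impurity function is *curved* if, on some open subset of the interior of $\Delta$, it is twice continuously differentiable and its Hessian along $\Delta$ is negative definite.

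The entropy $-\sum_jp_j\log p_j$ and the Gini index $1-\sum_jp_j^2$ are curved.

### 4.1. Reduction to a quadratic score

Up to an affine term and a change of coordinates, every curved function is locally close to the same quadratic. This lets us design hard instances in a simpler setting.

**Definition 4.** A *signal* of dimension $d$ is a sequence of items of three kinds:

1. *steps* $(\tau,y)$, with weight $\tau>0$ and sum $y\in\mathbb R^d$;
2. *walls*;
3. *spikes*, each with a height $\gamma>0$, no two of them adjacent.

An interval of items has *score* $0$ if it contains a wall, and score $\gamma$ if it is a single spike of height $\gamma$. Every other interval $I$ contains a step and is called *regular*. If $\tau(I)$ and $y(I)$ are the totals over its steps, its score is $\|y(I)\|^2/\tau(I)$ and its *mean* is $z(I)=y(I)/\tau(I)$. A partition of the signal is *best* if it has the largest total score among those with at most $k$ intervals.

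**Lemma 2.** *Let $\varphi$ be curved and let $m\ge d+1$. Suppose that a signal of dimension $d$ has $B$ items, and that the regular intervals of its best partitions have at least $N$ different means. Then there is a sample of $B$ blocks on which every general algorithm, run with $\varphi$, makes at least $2N/3-k$ evaluations in expectation.*

**Proof:** Regard $\mathbb R^d$ as a subspace of $\mathbb R^{m-1}$. Since $\varphi$ is curved, there are an interior point $p_0$, a linear bijection $A$ from $\mathbb R^{m-1}$ onto the vectors with coordinate sum zero, and an affine function $\ell$ such that
$$\varphi(p_0+Az)=\ell(z)-\|z\|^2+o(\|z\|^2).$$
For $\eta>0$, parametrize $\Delta$ by $p=p_0+\eta Az$ and put
$$\psi(z)=\eta^{-2}\bigl(\ell(\eta z)-\varphi(p_0+\eta Az)\bigr).$$
This function is convex, and it tends to $\|z\|^2$ uniformly on bounded sets as $\eta\to0$.

Let $z_1,\dots,z_N$ be the different means, with $z_l$ belonging to the interval $I_l$ of a best partition $\pi_l$. Choose $r>0$ so that the closed balls of radius $2r$ around the $z_l$ are disjoint. The function
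$$a_l(z)=\|z\|^2-\|z-z_l\|^2+r^2$$
is affine, so $\psi_l=\max\{\psi,(\psi+a_l)/2\}$ is convex. It differs from $\psi$ only on the convex set where $a_l>\psi$. For small $\eta$ this set contains $z_l$ and misses the sphere of radius $2r$ around $z_l$, so it lies inside the ball. Thus the impurity functions
$$\varphi_l(p_0+\eta Az)=\ell(\eta z)-\eta^2\psi_l(z)$$
differ from $\varphi$ on pairwise disjoint sets.

Next we construct the sample. For a large number $W$, replace each wall by the step $(W,0)$. Replace each spike of height $\gamma$ by the step $(W^{-2},\sqrt\gamma\,W^{-1}e_1)$, where $e_1$ is a unit vector. From now on $\tau(I)$, $y(I)$, and $z(I)$ include these new steps. As $W\to\infty$, the quantity $\|y(I)\|^2/\tau(I)$ tends to the original score of $I$. The weights and means of regular intervals also tend to their original values.

Give the step $(\tau,y)$ the real histogram $\tau p_0+\eta Ay$. Its entries are positive when $\eta$ is small. Because $\ell$ is affine, the cost of a partition $\pi$ under $\varphi$ is a constant minus $\eta^2V(\pi)$, where
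$$V(\pi)=\sum_{I\in\pi}\tau(I)\,\psi(z(I)).$$
Its cost under $\varphi_l$ is the same constant minus $\eta^2V_l(\pi)$, where $V_l$ is defined with $\psi_l$ in place of $\psi$.

Let first $\eta\to0$ and then $W\to\infty$. Each $V(\pi)$ tends to the score of $\pi$. Furthermore,
$$V_l(\pi_l)-V(\pi_l)\ \ge\ \tfrac12\,\tau(I_l)\,(a_l-\psi)(z(I_l)),$$
and the right side tends to $r^2/2$ times the original weight of $I_l$. Since $\pi_l$ is best, we can fix a large $W$ and then a small $\eta$ such that $V_l(\pi_l)>\max_\pi V(\pi)$ for all $l$. Every $\varphi_l$ then has a strictly smaller optimal cost than $\varphi$.

Costs are continuous in the histograms, so these finitely many strict inequalities survive a small perturbation to positive rational histograms. Multiplying by a common denominator gives a sample to which Lemma 1 applies. □

### 4.2. Three or more classes

We now need many tied partitions with different means. We obtain them from two curves in orthogonal planes, a device familiar from Lenz's construction for repeated distances (see Erdős, 1960). Here the curves traced by the prefix sums are parabolas.

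**Theorem 2.** *Let $m\ge3$, let $\varphi$ be curved, and let $3\le k<B$. There is a sample of $B$ blocks on which every general algorithm, run with $\varphi$, makes at least $(B-k)^2/6-k$ evaluations in expectation.*

**Proof:** Write $B-k+1=P+Q$ with integers satisfying $|P-Q|\le1$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The signal consists of the following $B$ items, in order:

1. a wall;
2. the steps $(2u-1,e_1)$ for $u=P,P-1,\dots,1$;
3. the steps $(2v-1,e_2)$ for $v=1,\dots,Q$;
4. a wall;
5. a *tail* of steps $(1,(-1)^tk\,e_1)$ for $t=1,\dots,k-3$.

For $(u,v)\ne(0,0)$, let $I_{uv}$ consist of the last $u$ steps of group 2 and the first $v$ steps of group 3. Its weight is $u^2+v^2$ and its sum is $(u,v)$, so its score is $1$. Any other interval between the walls lies within one group and has score $(u-u')^2/(u^2-u'^2)<1$ for some $u>u'\ge1$.

An interval inside the tail scores at most $k^2$, and a single tail step attains this value. A partition that fails to isolate all tail steps scores at most $(k-4)k^2+k<(k-3)k^2$. Hence a best partition isolates them all. It then has at most three intervals left, of which the first and last contain walls.

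It follows that the best score is $(k-3)k^2+1$, and that every $I_{uv}$ occurs in a best partition. The means $(u,v)/(u^2+v^2)$ are all different. Lemma 2 applies with
$$N=(P+1)(Q+1)-1=\left\lfloor\frac{(B-k+3)^2}{4}\right\rfloor-1\ \ge\ \frac{(B-k)^2}{4}.\qquad\square$$

*Example.* For $k=3$ and $B=8$, the six steps between the walls have weights $5,3,1,1,3,5$. The interval with weights $3,1,1,3,5$ has sum $(2,3)$ and scores $(4+9)/13=1$. Fourteen other intervals tie with it. A slight change of $\varphi$ near the class distribution of any one of the fifteen makes that interval the middle part of the optimal partition.

### 4.3. Two classes

With two classes the signal is one-dimensional, and the preceding construction is unavailable. We create ties through the arity instead. One part of the signal absorbs unused cuts and pays exactly what they would have earned elsewhere. The use of a length budget to couple distant choices also appears in hardness proofs for shortest paths with few edges (Kociumaka & Polak, 2023).

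**Theorem 3.** *Let $m=2$, let $\varphi$ be curved, and let $7\le k\le B/2$. There is a sample of $B$ blocks on which every general algorithm, run with $\varphi$, makes at least $kB/600-k$ evaluations in expectation.*

**Proof:** Put $R=\lfloor(k-3)/2\rfloor\ge2$ and $G=\lfloor B/k\rfloor-1\ge1$.

*The signal.* There are $G+1$ *windows*, numbered $g=0,\dots,G$. Each has $R+1$ spikes, called its *marks* $0,\dots,R$. In window $g$ let $Y_b=(-10)^{g(R+1)+b}$, and place the step
$$(Y_b^2-Y_{b-1}^2,\ Y_b-Y_{b-1})$$
between marks $b-1$ and $b$. The height of a mark is a large number $\Gamma$ plus a real *reward*, specified below.

Put a wall at the beginning and after every window. If $k$ is even, append a final spike of height $\Gamma$. This uses at most $(G+1)(2R+2)+2\le B$ items. Add walls at the beginning to make the number exactly $B$.

The interval strictly between marks $a<b$ of a window has mean $1/(Y_a+Y_b)$. Its score depends only on the *gap* $j=b-a$:
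$$h(j)=\frac{Y_b-Y_a}{Y_b+Y_a}=\frac{1-(-1/10)^j}{1+(-1/10)^j}.$$
Thus $h(1)=11/9$, and the loss $\delta(j)=h(1)-h(j)$ satisfies
$$\delta(1)=0,\qquad \tfrac15<\delta(j)<\tfrac14\quad\text{for }j\ge2.$$

We choose $\Gamma$ last, so large that all heights are positive and a best partition isolates as many spikes as possible. Each mark needs two cuts of its own, and the final spike needs one. Therefore a best partition isolates exactly $R+1$ marks, together with the final spike if there is one, and makes no other cuts. Up to a constant, its score is the sum of the rewards of the chosen marks and the scores between consecutive chosen marks of the same window.

*The windows $1,\dots,G$.* Give each mark the reward $-h(1)$, and add $1/4$ for the end marks $0$ and $R$. A nonempty set of marks in one window, with $e$ end marks and consecutive gaps $j_1,j_2,\dots$, contributes
$$\frac e4-h(1)-\sum_i\delta(j_i).$$
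For $0\le s\le R$, let $M(s)$ be the largest total contribution of $s$ marks from these windows.

Let $2\le s\le R$. If we choose $s$ marks in a single window, including both ends, so that exactly one gap exceeds $1$, they contribute
$$\tfrac12-h(1)-\delta(R-s+2)\ >\ \tfrac14-h(1).$$
Every other choice contributes at most $1/4-h(1)$. Within one window, it either omits an end or has two long gaps, which together lose more than $2/5$. If it uses several windows, it contributes at most $2(1/2-h(1))<1/4-h(1)$.

Consequently, whenever $b-a\ge2$, the marks $\{0,\dots,a\}\cup\{b,\dots,R\}$ of any one of these windows attain $M(s)$ for their number $s$.

*Window $0$.* Multiply the sums of its steps by a large number $K$, so that the scores between its marks become $K^2h(j)$. Give mark $0$ the reward $K^2$, and give mark $b\ge1$ the reward
$$-K^2h(1)+M(R-b+1)-M(R-b).$$
The coefficient of $K^2$ in the contribution of this window is $1$ if the chosen marks form a prefix $\{0,\dots,b\}$, and at most $4/5$ otherwise. For large $K$, a best partition therefore chooses a prefix.

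This prefix contributes $K^2+M(R)-M(R-b)$. It leaves $R-b$ marks for the other windows, where they can earn $M(R-b)$. The total does not depend on $b$.

*Counting.* We have shown that in each of the windows $1,\dots,G$, all $\binom R2$ intervals between marks with gap at least $2$ occur in best partitions. Their means are all different, since expansions in base $-10$ are unique. Using $G\ge B/(3k)$ and $k\ge7$, we get
$$N=G\binom R2\ \ge\ \frac{B}{3k}\cdot\frac{(k-4)(k-6)}8\ \ge\ \frac{kB}{392}.$$
Lemma 2 completes the proof. □

This bound is tight up to a factor $O(\log^2B)$.

**Theorem 4.** *For $m=2$ there is a deterministic general algorithm that makes $O(kB\log^2B)$ evaluations.*

The algorithm and its analysis are in Appendix A.

## 5. A lower bound in terms of the number of examples

The samples above may contain so many examples that reading them costs more than the search. We now build a hard sample of nearly linear size. The difficulty is that a small block cannot carry a precisely chosen reward. We therefore write each reward in binary on a short sequence of blocks.

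**Theorem 5.** *For infinitely many $n$ there are a two-class sample of $n$ examples, an arity bound $k$, and an impurity function on which every general algorithm makes $\Omega(n^2/\log^6n)$ evaluations in expectation.*

**Proof:** In this proof $(\tau,y)$ denotes the histogram $(\tau+y,\tau-y)$. We construct a convex, positively homogeneous function $g(\tau,y)$ on $\mathbb R^2$ and maximize its sum over the intervals. The restriction of $-g$ to class distributions is the required impurity function.

Let $N$ be large, and let $L$ be the least odd integer with $2^L\ge2N^6$. Put
$$D=(L+1)^2,\qquad\Lambda=10D,\qquad U=4\Lambda(L+1),\qquad k=2N(L+1)+3.$$

*The sample.* A *unit* is a sequence of $L+1$ blocks that encodes an integer $\rho\in[0,2^L)$. For $t=1,\dots,L$, let $\beta_t=t+1$ if $2^{t-1}$ occurs in the binary expansion of $\rho$, and let $\beta_t=1$ otherwise. The unit consists of the *digit blocks* $(4\Lambda+\beta_t,\pm3\Lambda)$, followed by the *closing block* $(4\Lambda-\sum_t\beta_t,\ \pm(3\Lambda+1))$.

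A *chain* is a sequence of units. Chains 1 and 2 have $N$ units each, and chain 3 has $2N$. With the blocks $Z=(2NU,0)$ and $J=(4\Lambda,3\Lambda+D)$, the sample is
$$\text{chain 1},\quad Z,\quad\text{chain 2 in reverse block order},\quad J,\quad\text{chain 3},\quad Z.$$
The signs of $y$ alternate along the sample, starting with plus and skipping the two copies of $Z$. Since $L+1$ is even, $J$ does receive a plus. A unit totals $(U,-1)$ in chain 1 and $(U,1)$ in the other chains. Every block contains both classes, and $n=O(NU)=O(N\log^3N)$.

*The coarse score.* First consider the score $\max\{0,2|y|-\tau\}$. Call an interval a *single* if it is one block other than $Z$, and *idle* otherwise. Singles have $2|y|>\tau$. Idle intervals have $2|y|<\tau$. This is clear for $Z$, and an interval of $s\ge2$ blocks has $|y|\le3\Lambda+D+s$ and $\tau\ge s(4\Lambda-D)$.

The average coarse score of the blocks of a unit is $\lambda=2\Lambda+2/(L+1)$. Define the *excess* of a single as its coarse score minus $\lambda$. Digit blocks have negative excess. The total excess of an initial part of a chain is zero if that part consists of whole units, and lies in $[-D,0)$ otherwise. Hence any run of blocks within a chain has total excess at most $D$. The excess of $J$ is $E=2D-2/(L+1)>D$.

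A partition is *standard* if its singles are $J$ and the blocks of the first $i$, $j$, and $q$ units of the three chains, where
$$0\le i,j\le N,\qquad i+j+q=2N,$$
and its remaining blocks form two idle intervals. It has $k$ intervals and coarse score $(k-2)\lambda+E$. We claim that every other partition with at most $k$ intervals scores less. Let $w$ be its number of idle intervals.

a) If $w\ge3$, the singles other than $J$ form at most $w+2$ runs within chains. The score is at most $(k-w)\lambda+E+(w+2)D$. This is less than $(k-2)\lambda+E$, because $\lambda>5D$.

b) If one interval contains both copies of $Z$, all singles lie in chain 1. The score is at most $N(L+1)\lambda<(k-2)\lambda$.

c) Otherwise $w=2$, and each idle interval contains one copy of $Z$. The singles form an initial part of chain 1 and one further run, either of which may be empty. If this run omits $J$, the score is at most $(k-2)\lambda+D$. If it contains $J$, it consists of $J$ and initial parts of chains 2 and 3. The score is then at most $(k-2)\lambda+E$, with equality only for a standard partition.

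*The fine score.* Let $h_0$ be zero on $(-\infty,1]$ and take the values $h_0(\beta)=2^{\beta-2}$ at $\beta=2,\dots,L+1$. Interpolate linearly and continue the last piece to the right. This function is convex, so it is a finite maximum $\max_s(c_s\beta+d_s)$. Define
$$h(\tau,y)=\max_s\Bigl\{c_s\Bigl(\tau-\frac{4y}3\Bigr)+d_s\frac y{3\Lambda}\Bigr\}.$$
For $y>0$ this equals $\frac{y}{3\Lambda}\,h_0(3\Lambda\tau/y-4\Lambda)$. Thus $h(\tau,|y|)$ equals $h_0(\beta_t)$ on a digit block and vanishes on closing blocks and on $J$. Its sum over the blocks of a unit is the encoded integer.

Introduce the linear coordinates $a=(\tau/U-y)/2$ and $b=(\tau/U+y)/2$, and let
$$e(\tau,y)=\max_{1/4\le p\le3/4}\{a\ln p+b\ln(1-p)\}.$$
Write $\xi(x)=x\ln x$. If $a,b>0$ and $a/(a+b)\in[1/4,3/4]$, then $e=\xi(a)+\xi(b)-\xi(a+b)$. Finally, let
$$g=\max\bigl\{\varepsilon N^5e(\tau,y),\ \ 2y-\tau+\varepsilon h(\tau,y),\ \ -2y-\tau+\varepsilon h(\tau,-y)\bigr\}.$$
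This function is convex and positively homogeneous. For small enough $\varepsilon>0$, it equals $\varepsilon N^5e$ on idle intervals, and it equals the coarse score plus $\varepsilon h(\tau,|y|)$ on singles. For small enough $\varepsilon$, all optimal partitions are also standard, by the claim above.

The idle intervals of a standard partition have $(a,b)=(2N-i,2N-j)$ and $(a,b)=(N,3N-q)$. The sum of their $e$-values is
$$\xi(2N-i)+\xi(2N-j)+\xi(N)-\zeta(q),$$
where $\zeta(q)=\xi(2N+q)+\xi(4N-q)-\xi(3N-q)$. Choose the encoded integers so that, in each of chains 1 and 2, the first $i$ of them add up to
$$iN^6+\bigl\lfloor N^5(\xi(2N)-\xi(2N-i))\bigr\rfloor,$$
and in chain 3 the first $q$ add up to
$$qN^6+\bigl\lfloor N^5(\zeta(q)-\zeta(0))\bigr\rfloor .$$
Each encoded integer is $N^6+O(N^5\log N)$, so it lies in the permitted range. Since $i+j+q$ is constant, all dependence of the total score on $i,j,q$ cancels except for three rounding errors. Every standard partition is therefore within $3\varepsilon$ of the optimum.

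*The alternative functions.* For coprime integers $a_0,b_0\in[N,2N]$, let $p=a_0/(a_0+b_0)$. In the definition of $g$, replace $e$ by
$$\max\{e,\ a\ln p+b\ln(1-p)+\sigma(a+b)\},\qquad\sigma=2^{-11}N^{-4}.$$
No score decreases. The standard partition with $i=2N-a_0$ and $j=2N-b_0$ gains at least $2\varepsilon N^6\sigma>3\varepsilon$, so the optimum strictly improves.

The ratio $\theta=a/(a+b)$ is an affine coordinate on the class distributions. The values of $\theta$ at which $e$ has changed form an interval containing $p$, by convexity of $e$. For $\theta\in[1/4,3/4]$, Pinsker's inequality gives
$$e-a\ln p-b\ln(1-p)\ \ge\ 2(a+b)(\theta-p)^2.$$
As $p\in[1/3,2/3]$, the change is confined to $|\theta-p|<1/(64N^2)$. Different fractions with denominators at most $4N$ are at least $1/(16N^2)$ apart, so these sets are disjoint.

There are $(6/\pi^2+o(1))N^2$ coprime pairs in $[N,2N]^2$, whereas $k=O(N\log N)$. Lemma 1 gives $\Omega(N^2)=\Omega(n^2/\log^6n)$ evaluations. □

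## 6. Discussion

The lower bounds cover every pruning or preprocessing rule that uses only the histograms, values of the impurity function, and its concavity. Such rules can be valuable on typical data. With three classes and $3\le k\le B/2$, however, Theorem 2 shows that no combination of them makes the search for the best Information Gain subquadratic in $B$.

Theorems 2 and 3 are insensitive to several details of the model. The functions $\varphi_l$ of Lemma 2 differ from $\varphi$ only inside disjoint closed neighborhoods. The bounds therefore persist if each evaluation also returns all derivatives that exist at the requested point. If $\varphi$ is strictly concave, then so is each $\varphi_l$, and a promise of strict concavity does not help either.

The curvature assumption cannot simply be dropped. Training Set Error corresponds to $\varphi(p)=1-\max_jp_j$, which is affine on each simplex of a finite triangulation of $\Delta$. A concave function that agrees with an affine one at the vertices and the barycenter of a simplex agrees with it throughout that simplex. A general algorithm can thus recognize Training Set Error with a number of evaluations that depends only on $m$, and then run a specialized method. Within our model this answers the question about linear time for the usual functions: Training Set Error permits it for fixed $k$ and $m$, while no curved function does when $k,m\ge3$.

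Our results do not constrain an algorithm written for the formula of one particular function. Functional pruning (Rigaill, 2015; Pishchagina, Rigaill, & Runge, 2023), for example, manipulates likelihoods in closed form. Nor have we treated non-cumulative criteria such as Gain Ratio.

## 7. Conclusion and future work

For three or more classes and $3\le k<B$, evaluating every interval exceeds the deterministic worst-case optimum for general algorithms by only $\binom k2$ evaluations. For $k\le B/2$, neither randomization nor supplying the entropy or the Gini index changes the quadratic order. For two classes and $7\le k\le B/2$, the required number is $kB$ up to logarithmic factors.

It remains to remove the logarithmic gap between Theorems 3 and 4, and to find the best bound in terms of $n$ when the function supplied is the entropy. We have also counted only evaluations. Our results do not show whether the $\Theta(kB^2)$ additions and comparisons of the dynamic program are necessary.

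## Appendix A: A general algorithm for two classes

Identify a class distribution with the share of the first class. Let $t_j$ be the number of examples in the first $j$ blocks, and let $X_j$ be the number of these in the first class. The *candidates* are the numbers
$$p_{ij}=\frac{X_j-X_i}{t_j-t_i},\qquad0\le i<j\le B.$$
Let $F_c(j)$ be the least cost of dividing the first $j$ blocks into at most $c$ intervals, with $F_c(0)=0$. The values $F_1(j)$ take $B$ evaluations. For $c\ge2$,
$$F_c(j)=\min_{0\le i<j}\{F_{c-1}(i)+(t_j-t_i)\varphi(p_{ij})\}.\tag{1}$$

For the analysis, fix $c$ and put
$$y_{ij}=\frac{F_c(j)-F_{c-1}(i)}{t_j-t_i}.$$
By (1), $y_{ij}\le\varphi(p_{ij})$. Let $H_c$ be the set of abscissas of the vertices of the upper convex hull of the points $(p_{ij},y_{ij})$.

We use the following fact (Davenport & Schinzel, 1965). A sequence over $s$ symbols with no equal neighbors, and with no subsequence $a,b,a,b$ for $a\ne b$, has length at most $2s-1$. Rigaill (2015) uses a similar linear bound on the number of pieces in functional pruning.

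**Lemma 3.** $|H_c|=O(B\log B)$.

**Proof:** Recursive halving of $\{0,\dots,B\}$ divides the pairs $i<j$ into products $\mathcal I\times\mathcal J$ with $\sum(|\mathcal I|+|\mathcal J|)=O(B\log B)$. Every vertex of the whole upper hull is a vertex of the upper hull of one product. It suffices to show that a product has at most $2|\mathcal I|+2|\mathcal J|$ such vertices.

List them from left to right, and let vertex $s$ come from the pair $(i_s,j_s)$. Choose a line $y=\sigma_sp+\iota_s$ through this vertex that passes strictly above every other point of the product. At the abscissa of vertex $s$, this is the unique lowest of the chosen lines. Hence the points $(\sigma_s,\iota_s)$ are in strictly convex position, in the order of $s$.

For all $i\in\mathcal I$ and $j\in\mathcal J$, the choice of the line gives
$$F_c(j)-\sigma_sX_j-\iota_st_j\ \le\ F_{c-1}(i)-\sigma_sX_i-\iota_st_i,$$
with equality at $(i_s,j_s)$. So $i_s$ minimizes the right side and $j_s$ maximizes the left side.

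For $i\ne i'$, the difference of the two right sides is a nonconstant affine function of $(\sigma,\iota)$, since $t_i\ne t_{i'}$. If $i,i',i,i'$ were a subsequence of $(i_s)$, this function would be nonpositive on one diagonal of a convex quadrilateral and nonnegative on the other. It would vanish where the diagonals cross, and hence at all four corners, which is impossible.

The sequence $(i_s)$ therefore changes value at most $2|\mathcal I|-2$ times. Likewise, $(j_s)$ changes value at most $2|\mathcal J|-2$ times. At least one of them changes between consecutive vertices. □

**Proof of Theorem 4:** Compute $F_1$ and evaluate the smallest and largest candidates. At any moment, let $\hat\varphi$ be the piecewise linear interpolant of the known values. By concavity, $\hat\varphi\le\varphi$. A *gap* is an open interval between consecutive evaluated points.

For $c=2,\dots,k$ and $j=1,\dots,B$, repeat the following round until it succeeds.

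1. Find an index $i$ that minimizes (1) with $\hat\varphi$ in place of $\varphi$.
2. If $p_{ij}$ lies in a gap, evaluate it and a median of the candidates in that gap.
3. The round succeeds if $\varphi(p_{ij})$ equals the value of $\hat\varphi(p_{ij})$ used in step 1.

The minimum in step 1 is a lower bound on $F_c(j)$, and in a successful round it is attained. The algorithm thus finds every $F_c(j)$ with a minimizing index, and backtracking gives an optimal partition. There are at most $kB$ successful rounds.

Consider a failed round, with $p_{ij}$ in the gap $(p',p'')$. We claim that $[p',p'']$ contains a point of $H_c$. Suppose not. The extreme candidates belong to $H_c$, so $[p',p'']$ lies strictly between two consecutive points $z,z'$ of $H_c$.

Let $\ell$ be the affine function describing the hull over $[z,z']$. Concavity gives $\varphi\ge\ell$ there. The minimum in step 1 is at most $F_c(j)$, so
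$$\hat\varphi(p_{ij})\le y_{ij}\le\ell(p_{ij}).$$
The left side is a convex combination of $\varphi(p')$ and $\varphi(p'')$ with positive weights. It follows that $\varphi(p')=\ell(p')$. The nonnegative concave function $\varphi-\ell$ then vanishes at an interior point of $[z,z']$, and hence on all of it. Thus $\varphi=\hat\varphi$ on the gap and the round succeeds, a contradiction.

Charge each failed round to a point $z\in H_c$ in the closure of its gap. The gaps charged to $z$ that extend to its left are nested, and each contains at most half as many candidates as the preceding one. The same holds for those that extend to its right. There are $O(B^2)$ candidates, so $z$ is charged $O(\log B)$ times.

By Lemma 3, each value of $c$ has $O(B\log^2B)$ failed rounds. A round makes at most two evaluations, and the theorem follows. □

## References

Davenport, H., & Schinzel, A. (1965). A combinatorial problem connected with differential equations. *American Journal of Mathematics, 87*, 684–694.

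Elomaa, T., & Rousu, J. (1999a). General and efficient multisplitting of numerical attributes. *Machine Learning, 36*, 201–244.

Elomaa, T., & Rousu, J. (1999b). Speeding up the search for optimal partitions. *Proceedings of the Third European Conference on Principles of Data Mining and Knowledge Discovery*. Springer.

Elomaa, T., & Rousu, J. (2001). On the computational complexity of optimal multisplitting. *Fundamenta Informaticae, 47*, 35–52.

Elomaa, T., & Rousu, J. (2004). Efficient multisplitting revisited: Optima-preserving elimination of partition candidates. *Data Mining and Knowledge Discovery, 8*, 97–126.

Erdős, P. (1960). On sets of distances of $n$ points in Euclidean space. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5*, 165–169.

Fayyad, U. M., & Irani, K. B. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning, 8*, 87–102.

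Fulton, T., Kasif, S., & Salzberg, S. (1995). Efficient algorithms for finding multi-way splits for decision trees. *Proceedings of the Twelfth International Conference on Machine Learning* (pp. 244–251). Morgan Kaufmann.

Killick, R., Fearnhead, P., & Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association, 107*, 1590–1598.

Kociumaka, T., & Polak, A. (2023). Bellman–Ford is optimal for shortest hop-bounded paths. *Proceedings of the 31st European Symposium on Algorithms*.

Nisan, N. (1991). CREW PRAMs and decision trees. *SIAM Journal on Computing, 20*, 999–1007.

Pishchagina, L., Rigaill, G., & Runge, V. (2023). *Geometric-based pruning rules for change point detection in multiple independent time series*. arXiv:2306.09555.

Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *Journal de la Société Française de Statistique, 156*, 180–205.

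Tatti, N. (2013). Fast sequence segmentation using log-linear models. *Data Mining and Knowledge Discovery, 27*, 421–441.
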